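# The Approximation Threshold of Two-stage Capacitated Hub Location with a Separate Budget for Each Stage

Claude

*Autonomous unpublished manuscript*

We study the location of capacitated hubs in a fixed-wireless network that is built in two stages. Some hubs are installed before demand is known, and more are added after information about demand arrives. Each stage has its own budget, the scenarios are listed explicitly, demand may be split among hubs, and the line-of-sight matrix is arbitrary. With a single stage, the best polynomial-time guarantee on expected coverage is $1-\frac1e$, or 63.2%, unless P = NP. We show that with two stages the threshold is exactly
$$\alpha=1-\frac{1}{2\sqrt{e-1}}\approx 61.86\%.$$
For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm attains $\alpha-\varepsilon$ without exceeding any budget. Attaining $\alpha+\varepsilon$ is NP-hard, even with two hub types. The same threshold holds for two-stage stochastic budgeted maximum coverage without capacities.

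(*Telecommunications; hub location; capacity expansion; stochastic programming; budgeted maximum coverage; approximation algorithms; hardness of approximation.*)

---

## 1. Introduction

A provider of fixed-wireless service must place hubs on roof tops before it knows who will subscribe. It later observes the market, receives a further budget, and expands the network. Hubs come in several sizes, so the expansion money may buy one large hub or many small ones. Which purchase is better depends on the demand that the first hubs have left uncovered.

Bollapragada, Li and Rao (2006) analyzed the model in which all hubs are installed at once. They bounded the performance of a greedy heuristic by a quantity that approaches $1-\frac1e$, and they proposed installation at several points in time as a subject for future research. Bollapragada, Camm, Rao and Wu (2005) studied a two-phase version computationally. This leaves a basic question: how much of the optimal coverage can an efficient planner guarantee when the network can be expanded?

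One might expect the answer to remain $1-\frac1e$. We show that it does not, and we determine the correct constant for one expansion. Throughout, scenarios are listed explicitly, a building may host several hubs, and demand may be split. Our contributions are:

1. A deterministic algorithm with guarantee $\alpha-\varepsilon$, where $\alpha=1-1/(2\sqrt{e-1})$. It runs in polynomial time for fixed $\varepsilon$, for any number of hub types and scenarios. The best guarantee we can extract from published methods is about 46.8%.

2. A proof that $\alpha+\varepsilon$ is NP-hard to attain when the line-of-sight matrix is arbitrary and the stages have separate budgets. Two hub types suffice, with the same prices and sites in both stages.

3. The same threshold for two-stage stochastic budgeted maximum coverage. Consequently, maximum coverage with group budgets and general costs has no $(1-\frac1e)$-approximation unless P = NP.

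4. An extension of the algorithm to budgets that carry over between the stages. We do not claim that $\alpha$ is optimal for that variant.

Section 2 reviews related work and Section 3 states the model. Section 4 presents the algorithm and its guarantee. Section 5 gives the matching hardness result, and Section 6 concludes.

## 2. Literature Review

Two-stage covering models with demand scenarios go back at least to Schilling (1982). We restrict attention here to worst-case guarantees.

For a single budget, Khuller, Moss and Naor (1999) obtained $1-\frac1e$ for maximum coverage by partial enumeration. Sviridenko (2004) extended this to monotone submodular objectives, which include single-stage hub location. Feige (1998) showed that the constant is optimal. It remains attainable for several budgets when all costs are equal (Ageev and Sviridenko 2004, Calinescu *et al* 2011). Up to $\varepsilon$, it is also attainable for a constant number of budgets (Kulik, Shachnai and Tamir 2013).

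Our problem has unequal costs and one budget for each outcome that the planner can observe. Its closest relative is maximum coverage with group budgets. For the version that also has an overall budget, Chekuri and Kumar (2004) obtained $\frac1{12}$ and Farbstein and Levin (2017) obtained $\frac15$. Without an overall budget, one can run the continuous greedy method of Calinescu *et al* with Sviridenko's algorithm as an approximate oracle for each group. This gives $1-e^{-(1-1/e)}-\varepsilon\approx0.468$; Zhao *et al* (2026) use a recent argument of this kind.

Schäfer and Zweers (2020) survey these problems. They also report a pseudo-polynomial guarantee of $1-\frac1e$ for group budgets, which they attribute to Guo, Li and Xu. We have not seen that paper. By Corollary 10 below, such a guarantee cannot hold for general costs and an unbounded number of groups unless P = NP.

Other stochastic models differ from ours in how the stages interact. In adaptive seeding (Rubinstein, Seeman and Singer 2015), the first stage determines which items become available. In Auletta, Ferraioli and Vinci (2024), one budget is divided among rounds with separate objectives. In our model, the hubs of both stages serve the same demand.

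We use several standard tools: enumeration of the most valuable items, pipage rounding (Ageev and Sviridenko 2004), and multiplicative weights (Arora, Hazan and Kale 2012). Building a distribution over solutions from an approximate oracle follows Carr and Vempala (2002). Our reduction builds on Feige's partition systems, and its use of tuples is in the spirit of fortification (Moshkovitz 2014). The new ingredients are the mixture of expansion options analyzed in Lemma 6 and the two-layer construction of Section 5.

## 3. Problem Modeling

We extend the model of Bollapragada, Li and Rao (2006). A type-$h$ hub has a positive integer cost $C_h$ and a capacity $D_h$ per period. A hub on building $j$ can serve building $i$ only if $M_{ij}=1$, where the given 0–1 matrix $M$ encodes range and line of sight. Scenario $\omega\in\Omega$ has probability $\pi_\omega$ and demands $d_{it}(\omega)$ in periods $t=1,\dots,T$. All data are rational and given in binary.

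If building $j$ has $x_{jh}$ hubs of type $h$, the demand covered in period $t$ is
$$Q_t(x,\omega)=\max_{y\ge0}\Big\{\sum_{i,j}y_{ij}:\ \sum_j y_{ij}\le d_{it}(\omega),\ \ \sum_i y_{ij}\le\sum_h D_hx_{jh},\ \ y_{ij}=0\text{ if }M_{ij}=0\Big\}.$$

The set $\Omega$ is partitioned into *branches* $\nu\in\mathcal V$. The planner installs $x^0$ at the outset. After period $T_0$, the planner learns the branch $\nu$ and adds $x^\nu$. Branches with one scenario correspond to full information. We call the members of $\{0\}\cup\mathcal V$ *decision points*; each has an integer budget $R_\nu\ge0$. The problem is
$$[\mathbf{H2}]:\quad \max\ \sum_{\nu\in\mathcal V}\sum_{\omega\in\nu}\pi_\omega\Big[\sum_{t\le T_0}Q_t(x^0,\omega)+\sum_{t>T_0}Q_t(x^0+x^\nu,\omega)\Big]\tag{1}$$
$$\text{s.t.}\quad \sum_{j,h}C_hx^\nu_{jh}\le R_\nu,\qquad x^\nu\ge0\text{ integer},\qquad \nu\in\{0\}\cup\mathcal V.\tag{2}$$
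We write OPT for its optimal value.

The algorithm also allows prices and permitted hub types to depend on the building and the decision point. With one period, $T_0=0$ and unlimited capacities, this more general model is *two-stage stochastic budgeted maximum coverage*.

## 4. Solution Approach and Analysis

We first put the problem in a convenient form. We then describe the algorithm and prove its guarantee. Fix a rational $\varepsilon\in(0,1)$. Proofs omitted from this section are in Appendix A.

### 4.1 Model Properties

A *candidate* at decision point $\nu$ is an affordable bundle of $1,2,4,\dots$ hubs of one type on one building. We treat it as a single hub $k$, with cost $C_k$ and capacity $D_k$, and we write $C(S)$ for the cost of a set $S$. Some optimal solution uses each candidate at most once at each decision point, although repeated use is allowed. Let $\bar K$ be the largest number of candidates at a decision point.

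A *cell* is a triple $c=(i,t,\omega)$ with demand $d_c=d_{it}(\omega)>0$. Its weight is $w_c=\pi_\omega d_c$. Let $\mathcal C_0$ be the set of all cells. For a branch $\nu$, let $\mathcal C_\nu$ consist of the cells with $\omega\in\nu$ and $t>T_0$. The sets $\mathcal C_\nu$, $\nu\in\mathcal V$, are disjoint.

A *plan* for candidate $k$ at $\nu$ is a vector $\varphi\in[0,1]^{\mathcal C_\nu}$ giving the share of each cell that $k$ serves. It vanishes on cells that $k$ cannot see, and it satisfies $\sum_i d_{it}(\omega)\varphi_{(i,t,\omega)}\le D_k$ for all $t,\omega$. Hubs with plans $\varphi^k$ achieve expected coverage at least
$$\sum_c w_c\min\Big\{1,\sum_k\varphi^k_c\Big\}\ \ge\ \sum_c w_c\Big(1-\prod_k(1-\varphi^k_c)\Big).\tag{3}$$
In (3), a group of hubs whose plans sum to a vector $o\le\mathbf 1$ may be treated as one hub with plan $o$.

**Property 1** *Without loss of generality, $\sum_c w_c\le2\bar K|\mathcal C_0|\,\mathrm{OPT}$.*

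**Proof.** Let $D(c)$ be the largest capacity of a candidate that can serve $c$, or $0$ if there is none. An optimal solution without repetitions sends at most $2\bar KD(c)$ to $c$. Truncating $d_c$ at this value therefore preserves OPT, and it improves no solution. After truncation, a single candidate can serve $d_c/(2\bar K)$. Hence $w_c\le2\bar K\,\mathrm{OPT}$. ■

For a set $S$ of candidates at $\nu$ and weights $\lambda\ge0$ on $\mathcal C_\nu$, define
$$F_\lambda(S)=\max\Big\{\lambda\cdot o:\ o=\sum_{k\in S}\varphi^k\le\mathbf 1,\ \ \varphi^k\text{ a plan for }k\Big\}.$$
This is a sum of maximum-profit transportation problems. The value of such a problem is a monotone submodular function of the set of open sources (Nemhauser, Wolsey and Fisher 1978).

Let $\mathrm{OPT}_\nu=\max\{F_w(S):C(S)\le R_\nu\}$. Sviridenko's $(1-\frac1e)$-approximation for monotone submodular maximization under one budget yields a number $\Lambda_\nu$ with $\Lambda_\nu\le\mathrm{OPT}_\nu\le2\Lambda_\nu$. It is feasible to build only at the outset, or only in the branches. Therefore
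$$\Lambda_0\le\mathrm{OPT},\qquad\sum_{\nu\in\mathcal V}\Lambda_\nu\le\mathrm{OPT}.\tag{4}$$

A plan at $\nu$ is *light* if $w\cdot\varphi\le\varepsilon\Lambda_\nu$, and *heavy* otherwise. Fix an optimal solution without repetitions, with plans $\varphi^{*k}$ that sum to at most 1 in each cell. Let $B^*_\nu$ and $L^*_\nu$ be its hubs at $\nu$ with heavy and light plans, respectively. These plans have total weight at most $2\Lambda_\nu$. Hence $B_\nu^*$ belongs to the family $\mathcal B_\nu$ of affordable sets with at most $2/\varepsilon$ candidates.

A *fractional installation* $y$ at $\nu$ assigns to each candidate a number $y_k\in[0,1]$ and a vector $f^k$ equal to $y_k$ times a light plan. These conditions are linear in $(y_k,f^k)$. Put $C(y)=\sum_kC_ky_k$ and $f(y)=\sum_kf^k$.

**Lemma 2** *Let $y$ be a fractional installation at $\nu$, let $\rho\in[0,2]$ be rational, and let $0\le W\le w$. In polynomial time one can find hubs of total cost at most $\rho\,C(y)$, with plans $\varphi^k$, such that*
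$$\sum_{c\in\mathcal C_\nu}W_c\prod_k(1-\varphi^k_c)\ \le\ \sum_{c\in\mathcal C_\nu}W_c\,e^{-\rho f_c(y)}+\varepsilon\Lambda_\nu .$$

### 4.2 An Algorithm for Two-stage Hub Location

We can enumerate the heavy hubs of the first stage. We cannot enumerate those of all branches at once, so a linear program chooses a distribution over heavy sets in each branch. Different heavy sets leave different amounts of money for light hubs, and the rounding must account for this.

**A greedy subroutine.** For a branch $\nu$ and $B\in\mathcal B_\nu$, let $\tau_B=1-C(B)/R_\nu$ be the fraction of the budget that $B$ leaves. Set $\tau_B=0$ if $R_\nu=0$. Given $\gamma\in[0,1]$ and $\lambda\ge0$, the procedure $\mathrm{Greedy}(B,\gamma,\lambda)$ starts from $S=B$ and maintains
$$C(S)\le C(B)+\gamma\tau_BR_\nu=R_\nu-(1-\gamma)\tau_BR_\nu.\tag{5}$$
While some candidate outside $S$ fits within (5), it adds a fitting candidate with the largest increase in $F_\lambda$ per unit cost. It returns $S$ and a vector $o$ attaining $F_\lambda(S)$.

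**A linear program.** Let $\bar B=\max_\nu|\mathcal B_\nu|$ and $\delta=1/\lceil2\bar K\bar B|\mathcal C_0|/\varepsilon\rceil$. Let $\Gamma=\{0,\delta,2\delta,\dots,1\}$. For each $\gamma\in\Gamma$, fix a rational $g_\gamma\le1$ in $[e^{-\gamma},e^{-\gamma}+\delta]$.

Suppose we are given $B_0\in\mathcal B_0$, and a probability vector $\lambda^{B\gamma}$ on $\mathcal C_\nu$ for each branch $\nu$, each $B\in\mathcal B_\nu$ and each $\gamma\in\Gamma$. Branches without cells are ignored, and sets of different branches are regarded as distinct. Let $(S^{B\gamma},o^{B\gamma})$ be the output of $\mathrm{Greedy}(B,\gamma,\lambda^{B\gamma})$.

The variables are plans $\varphi^k$ for $k\in B_0$, a fractional installation $y^\nu$ at each decision point, numbers $q_B\ge0$, and vectors $a^B,b^B,\zeta^{B\gamma}\in[0,1]^{\mathcal C_\nu}$. On $\mathcal C_\nu$, put $a=\sum_{B\in\mathcal B_\nu}a^B$ and $b=\sum_{B\in\mathcal B_\nu}b^B$. On cells with $t\le T_0$, put $a=b=0$. The program is
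$$[\mathbf{LP}]:\quad\max\ w\cdot(s+a+b)\quad\text{s.t.}$$
$$s=\sum_{k\in B_0}\varphi^k+f(y^0),\qquad C(B_0)+C(y^0)\le R_0,\qquad s+a+b\le\mathbf 1,\tag{6}$$
and, for each branch $\nu$, each $B\in\mathcal B_\nu$ and each $\gamma\in\Gamma$,
$$\sum_{B'\in\mathcal B_\nu}q_{B'}=1,\qquad \sigma_\nu=\sum_{B'\in\mathcal B_\nu}q_{B'}\tau_{B'},\qquad C(y^\nu)\le\sigma_\nu R_\nu,\qquad f(y^\nu)=a\ \text{ on }\mathcal C_\nu,\tag{7}$$
$$a^B+b^B\le q_B\mathbf 1,\qquad w\cdot\zeta^{B\gamma}\le q_B\,\varepsilon\Lambda_\nu,\tag{8}$$
$$\lambda^{B\gamma}\cdot r^{B\gamma}\ge0,\quad\text{where}\quad r^{B\gamma}=q_B\,o^{B\gamma}+\zeta^{B\gamma}-b^B-(1-g_\gamma)a^B.\tag{9}$$
Here $s$, $a$ and $b$ are the shares credited to initial hubs, light expansion hubs and heavy expansion hubs. The vector $\zeta^{B\gamma}$ is an allowance for one light hub that does not fit. The program is always feasible, since all shares may be zero.

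**Mixing parameters.** Define
$$p=\tfrac12\ln(e-1)\approx0.27066,\qquad z=\frac{e}{2(e-1)}\approx0.79099,\qquad\kappa=z(1+p)-1\approx0.00508.$$
For $\sigma\in[0,1]$, take $\gamma,\theta,\rho,\Delta$ from Table 1, and set
$$m=1-z+\Delta(1-\sigma),\qquad\mu(\tau)=z-\Delta(1-\tau).$$

Table 1: Mixing Parameters

| | $\gamma$ | $\theta$ | $\rho$ | $\Delta$ |
|---|---|---|---|---|
| $0\le\sigma\le0.5$ | $1$ | $0$ | $2$ | $0$ |
| $0.5<\sigma\le0.9$ | $1+p-\sigma$ | $1-p/\sigma$ | $1/\sigma$ | $\kappa/(1-\sigma)$ |
| $0.9<\sigma\le1$ | $1+p-\sigma$ | $1-p/\sigma$ | $1/\sigma$ | $0$ |

In every row,
$$\theta\sigma=1-\gamma,\qquad\rho\sigma\le1,\qquad m+\mu(\sigma)=1.\tag{10}$$

**The algorithm.** Perform the following steps for each $B_0\in\mathcal B_0$, and return the best solution found.

*Step 1.* Solve **LP** in $n=O(\delta^{-2}\log(|\mathcal C_0|+1))$ rounds. Between rounds, update each $\lambda^{B\gamma}$ by multiplicative weights with loss vector $r^{B\gamma}$, and rerun Greedy. Average the $n$ solutions. From now on, a superscript $(l)$ refers to round $l$, and variables without it denote averages.

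*Step 2.* For each branch $\nu$, take the parameters for $\sigma=\sigma_\nu$. Let $\gamma'$ be the largest point of $\Gamma$ not exceeding $\gamma$. Form the following *options*. Each consists of a set of hubs with share vector $o$, together with a multiple of $y^\nu$.

- Option $0$ has probability $m$. It has the empty set, with $o=0$, and multiplier $\rho$.
- Option $(l,B)$ has probability $\mu(\tau_B)q_B^{(l)}/n$. It has the set $S^{B\gamma'}$ and vector $o^{B\gamma'}$ of round $l$, and multiplier $\theta\tau_B$.

An option with vector $o$ and multiplier $\rho'$ has *miss vector* $\big((1-o_c)e^{-\rho'a_c}\big)_{c\in\mathcal C_\nu}$. Let $\bar U_c$ be the expected value of its $c$-th entry. Put $\bar U_c=1$ on cells with $t\le T_0$.

*Step 3.* Install $B_0$. Round $y^0$ by Lemma 2, with multiplier 1 and weights $W_c=w_c\bar U_c\prod_{k\in B_0}(1-\varphi_c^k)$. Let $P_c$ be the product of $1-\varphi^k_c$ over all initial hubs.

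*Step 4.* In each branch, choose the option whose miss vector has the least weight under $(w_cP_c)_c$. Install its set. Round its multiple of $y^\nu$ by Lemma 2, with weights $W_c=w_cP_c(1-o_c)$.

**Property 3** *In each branch the option probabilities sum to one. The solution satisfies all budgets.*

**Proof.** Since $\mu$ is affine, the probabilities sum to $m+\mu(\sigma_\nu)=1$. Option 0 costs at most $\rho\sigma_\nu R_\nu\le R_\nu$. By (5), (7) and (10), option $(l,B)$ costs at most
$$R_\nu-(1-\gamma)\tau_BR_\nu+\theta\tau_B\sigma_\nu R_\nu=R_\nu.$$
The initial budget holds by (6), and rounding never increases cost. ■

### 4.3 Analysis of the Algorithm

#### 4.3.1 Preliminary Results

**Lemma 4** *Fix a branch $\nu$. Let $b^*$ and $a^*$ be the sums of the optimal plans over $B^*_\nu$ and $L^*_\nu$. For any $\gamma\in[0,1]$ and $\lambda\ge0$, the output $o$ of $\mathrm{Greedy}(B_\nu^*,\gamma,\lambda)$ satisfies*
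$$\lambda\cdot(o+\zeta)\ge\lambda\cdot b^*+(1-e^{-\gamma})\,\lambda\cdot a^*$$
*for some $\zeta\in\{0\}\cup\{\varphi^{*k}:k\in L^*_\nu\}$.*

**Lemma 5** *For $B_0=B_0^*$, the averaged solution satisfies (6)–(8) and has value at least OPT. Moreover, for all $B$ and all $\gamma\in\Gamma$,*
$$\frac1n\sum_l q_B^{(l)}o^{B\gamma(l)}\ \ge\ b^B+(1-g_\gamma)a^B-\zeta^{B\gamma}-\delta\mathbf 1 .\tag{11}$$

**Proof.** In every round, the optimal solution gives a feasible point of value OPT. Let $y^\nu$ consist of its light hubs, and use its plans on $B_0^*$. In each branch, take $q_B=1$, $a^B=a^*$ and $b^B=b^*$ for $B=B^*_\nu$, with $\zeta^{B\gamma}$ supplied by Lemma 4. Set the variables of all other sets to zero. Constraints (6)–(8) are the same in all rounds, so the average also satisfies them.

For any sequence of loss vectors $r^{(l)}$ with entries in $[-1,2]$, even one chosen adaptively, multiplicative weights guarantees
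$$\min_c\frac1n\sum_l r_c^{(l)}\ge\frac1n\sum_l\lambda^{(l)}\cdot r^{(l)}-\delta$$
for the stated number of rounds (Arora, Hazan and Kale 2012, Theorem 2.1). Together with (9), this gives (11). ■

The next inequality is the source of the constant $\alpha$.

**Lemma 6** *Let $\tau,X,Y$ be jointly distributed random variables in $[0,1]$ with $X+Y\le1$. Write $\sigma=\mathbb E\tau$, $a=\mathbb EX$ and $b=\mathbb EY$. With the mixing parameters for $\sigma$, put*
$$U=me^{-\rho a}+\mathbb E\Big[\mu(\tau)\,e^{-\theta\tau a}\,\big(1-Y-(1-e^{-\gamma})X\big)\Big].$$
*Then $1-e^{-s}U\ge\alpha\,(s+a+b)$ for all $s\in[0,1-a-b]$.*

#### 4.3.2 Performance Guarantee

**Theorem 7** *For every fixed $\varepsilon>0$, a deterministic algorithm finds a feasible solution of* **H2** *with value at least $(\alpha-\varepsilon)\,\mathrm{OPT}$. It runs in time $|I|^{O(1/\varepsilon)}$, where $|I|$ is the length of the input, including the list of scenarios.*

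**Proof.** Consider the run with $B_0=B_0^*$. Fix a branch $\nu$ and a cell $c\in\mathcal C_\nu$. Let $(\tau,X,Y)$ equal $(\tau_B,a^B_c/q_B,b^B_c/q_B)$ with probability $q_B$, and let $U_c$ be the corresponding quantity in Lemma 6. We have $g_{\gamma'}\le e^{-\gamma}+2\delta$ and $0\le\mu\le1$. Hence (11) gives
$$\bar U_c\le U_c+\sum_{B\in\mathcal B_\nu}\big(\zeta_c^{B\gamma'}+3\delta\big).$$
By (8), (4) and Property 1, the last sum has total $w$-weight at most $4\varepsilon\,\mathrm{OPT}$ over all branches. For cells with $t\le T_0$, we have $1-e^{-s_c}\ge\alpha s_c$. Lemmas 5 and 6 therefore yield
$$\sum_cw_c\big(1-e^{-s_c}\bar U_c\big)\ge(\alpha-4\varepsilon)\,\mathrm{OPT}.$$

By Lemma 2 and $1-\varphi\le e^{-\varphi}$, Step 3 ensures
$$\sum_cw_cP_c\bar U_c\le\sum_cw_ce^{-s_c}\bar U_c+\varepsilon\Lambda_0.$$
In Step 4, the chosen miss vector has weight at most its expectation, which is $\sum_{c\in\mathcal C_\nu}w_cP_c\bar U_c$. Rounding adds at most $\varepsilon\Lambda_\nu$. By (3) and (4), the expected coverage is at least $(\alpha-6\varepsilon)\,\mathrm{OPT}$.

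The families $\mathcal B_\nu$, the linear programs and the number of rounds all have size $|I|^{O(1/\varepsilon)}$. Exact real arithmetic is unnecessary. We compute $\gamma$ and the multipliers from below, which preserves feasibility. We compute these, the miss vectors, the $\bar U_c$ and the losses in the weight updates to within $O(\delta)$. By Property 1 this costs $O(\varepsilon)\,\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ■

**Corollary 8** *Suppose that the initial spending may be any $S\le R_0$, and that branch $\nu$ may then spend $\bar R_\nu-S$, where the integers $\bar R_\nu\ge R_0$ are given. The guarantee and running time of Theorem 7 hold for this problem. This includes a single budget shared by both stages.*

## 5. Hardness Results

The following calculation motivates the construction. Each scenario has two layers of demand, each of size one. The expansion budget buys either one large hub, which covers layer 2, or many small hubs, which can cover layer 1. An optimal first stage covers one whole layer in every scenario, and the expansion covers the other.

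Suppose that a planner cannot find such a first stage, and instead leaves $e^{-p}$ of layer 1 and $e^{-(1-p)}$ of layer 2 uncovered. Suppose also that the planner's small hubs miss a fraction $1/e$ of what remains in layer 1. Since $e^{2p}=e-1$, the two possible expansions leave the same amount uncovered:
$$e^{-p}=e^{-(1-p)}+e^{-p}/e=2(1-\alpha).\tag{12}$$

**Theorem 9** *For every fixed $\varepsilon>0$, it is NP-hard to approximate* **H2**, *with an arbitrary line-of-sight matrix, within $\alpha+\varepsilon$. This holds with two hub types, both available on every building at the same price in both stages. The matrix may be taken symmetric, each branch may be a single scenario, and all expansion budgets may be equal.*

We use two published reductions, applied to the same 3SAT formula.

- **Maximum coverage** (Feige 1998, proof of Theorem 5.3). For every fixed $\eta>0$, one can construct in polynomial time a set system on a universe $\mathcal X$ and an integer $K\ge2$. If the formula is satisfiable, some $K$ sets cover $\mathcal X$. Otherwise, any $K$ sets cover at most a fraction $1-\frac1e+\eta$.
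- **Label cover** (Arora *et al* 1998, Raz 1998). For every fixed $\eta'>0$, one can construct in polynomial time a left-regular bipartite graph on $(U,V)$, label sets $\Sigma,\Sigma'$ of constant size, and a map $\Sigma\to\Sigma'$ for each edge. A labeling satisfies an edge if its map sends the left label to the right label. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, none satisfies more than a fraction $\eta'$.

Fix an integer $k\ge4$, and put $\eta=1/k$, $r=k^6$ and $\eta'=k^{-6}$. By taking disjoint copies of the label cover instance, assume $n:=|U|\ge kK$.

**Probes.** A random *probe* at $v\in V$ consists of a uniform edge at $v$, a uniform index $j\le r$, and a tuple $\mathbf u\in U^r$. The entry $u_j$ is the left end of the edge, and the other entries are independent and uniform. For a probe $P$ and $\ell\in\Sigma^r$, let $P(\ell)$ be the image of $\ell_j$ under the map of the edge.

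Given $v$, each tuple has probability at most $1/n$. A *random* $v$ will mean the right end of a uniform edge. For random $v$, the tuple is uniform on $U^r$.

**Scenarios.** A scenario consists of a random $v$ and a coloring $\chi:\Sigma'\to\{1,2\}$. Colors are independent, and color 1 has a fixed rational probability within $\eta$ of $p$. Split each scenario into $kn^r$ equally likely copies. Each copy is a branch. It has its own customers and private sites, and it has no demand on any other building.

**Customers.** Draw $k$ independent probes $P_1,\dots,P_k$ at $v$, a uniform map $\xi:\Sigma'\to\{1,\dots,k\}$, and a uniform $x\in\mathcal X$.

- Layer 1 has a building for each outcome $(P_1,\dots,P_k,\xi,x)$.
- Layer 2 has a building for each outcome $(P_1,\dots,P_k,\xi)$.

The total demand of a customer is the probability of its outcome, so each layer has total demand 1. All layer 2 demand occurs in one period. Layer 1 demand is spread evenly over $n$ other periods. All these periods follow the expansion.

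**Sites.** Sites are buildings without demand. There are three kinds.

- There is a *common site* $(\mathbf u,\ell)$ for each $\mathbf u\in U^r$ and $\ell\in\Sigma^r$. In any scenario, it sees a customer of layer $i$ if, for some $t\le k$, the probe $P_t$ has tuple $\mathbf u$, $\xi(P_t(\ell))=t$, and $\chi(P_t(\ell))=i$.
- Each scenario has a private *set site* for each set of the coverage instance. It sees that scenario's layer 1 customers whose $x$ lies in the set.
- Each scenario has a private *peak site*, which sees all of its layer 2 customers.

Visibility is symmetric, each building sees itself, and there are no other visible pairs.

**Hubs and budgets.** A small hub has cost 1 and capacity $1/n$. A large hub has cost $K$ and capacity 1. The initial budget is $n^r$, and every expansion budget is $K$.

For fixed $k$, the instance has polynomial size. Appendix A shows that $\mathrm{OPT}=2$ if the formula is satisfiable, and that $\mathrm{OPT}\le2\alpha+16\eta$ otherwise. Taking $k$ large proves Theorem 9.

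**Corollary 10** *For every fixed $\varepsilon>0$, two-stage stochastic budgeted maximum coverage with separate stage budgets admits a polynomial-time $(\alpha-\varepsilon)$-approximation, and is NP-hard to approximate within $\alpha+\varepsilon$. The hardness also holds for maximum coverage with an unbounded number of group budgets, even with polynomially bounded integer costs and weights.*

**Proof.** Theorem 7 gives the algorithm. For hardness, merge the periods and remove the capacities. At the outset, offer only the common sites, at cost 1. In each branch, offer only its set sites, at cost 1, and its peak site, at cost $K$. The proof of Theorem 9 applies unchanged. The decision points are the groups. Rounding the element weights to multiples of $\eta$ divided by the number of elements changes every value by at most $\eta$. ■

## 6. Summary

We determined the approximation threshold of hub location with one expansion, separate stage budgets, explicit scenarios and arbitrary line of sight. It equals $1-1/(2\sqrt{e-1})$. The drop below $1-\frac1e$ comes from the choice, repeated over many scenarios, between one large hub and many small ones. The algorithm establishes what is possible in polynomial time; we have not tested it computationally.

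Questions that we have not settled include: (i) the exact threshold for three or more stages; (ii) the exact threshold for one shared budget, which lies between $\alpha$ and $1-\frac1e$ by Corollary 8 and Feige's theorem; and (iii) the effect of geometric restrictions on the line-of-sight matrix.

## A. Appendix: Proof of Results

**Proof of Lemma 2:** Replace each candidate with $y_k>0$ by two copies, each with plan $f^k/y_k$ and value $x_k=\rho y_k/2\le1$. Define
$$\Phi(x)=\sum_cW_c\prod_k(1-x_k\varphi^k_c).$$
Initially $\Phi(x)\le\sum_cW_ce^{-\rho f_c(y)}$.

Suppose that two values $x_k,x_{k'}$ are fractional. Replacing them by $x_k+t/C_k$ and $x_{k'}-t/C_{k'}$ preserves the cost. Along this line, $\Phi$ is a quadratic in $t$ with nonpositive leading coefficient. We can therefore move until one of the two values is integral without increasing $\Phi$.

Repeat until at most one fractional value remains, and set it to zero. This raises $\Phi$ by at most $W\cdot\varphi^k\le\varepsilon\Lambda_\nu$. ■

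**Proof of Lemma 4:** Write $B=B^*_\nu$, $L=L^*_\nu$ and $R'=R_\nu-C(B)\ge C(L)$. Let $G(S)=\lambda\cdot(a^*+b^*)-F_\lambda(S)$. Then $G$ never increases during the run, and $G(B)\le\lambda\cdot a^*$. If $G$ becomes nonpositive, take $\zeta=0$. Assume that it stays positive.

For $k\in L$, let $\hat k$ be a collection of artificial sources, one for each cell $c$. The source for $c$ sees only $c$ and has supply $d_c\varphi_c^{*k}$. For $k\notin S$, the gain from adding $\hat k$ to $S$ is at most $\lambda\cdot\varphi^{*k}$. It is also at most the gain from adding $k$ itself.

Adding all the $\hat k$ with $k\in L\setminus S$ to the current set $S$ gains at least $G(S)$. By submodularity, for some $k=k(S)\in L\setminus S$ the gain of $\hat k$ is at least $G(S)C_k/R'$.

As long as $k(S)$ fits within (5), the greedy choice $k'$ gains at least $G(S)C_{k'}/R'$. It thus multiplies $G$ by at most $e^{-C_{k'}/R'}$. Consider the first $S$ for which $k=k(S)$ does not fit; such an $S$ exists because nothing fits at termination. Then $C(S)-C(B)+C_k>\gamma R'$, so
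$$G(S)-\lambda\cdot\varphi^{*k}\le G(S)\Big(1-\frac{C_k}{R'}\Big)\le G(B)\,e^{-(C(S)-C(B)+C_k)/R'}\le e^{-\gamma}\,\lambda\cdot a^*.$$
Take $\zeta=\varphi^{*k}$. ■

**Proof of Lemma 6:** Put
$$\beta=1-\tfrac1e,\qquad u=1-\alpha\approx0.38144,\qquad g=e^{-\gamma},\qquad\mu_0=z-\Delta,\qquad x=a+b.$$
Let $v=1-Y-(1-g)X\in[0,1]$. We will use
$$\beta z=\tfrac12,\qquad\Delta\le10\kappa<0.051,\qquad\mu_0>0.74,\qquad m+\sigma z+(1-\sigma)\mu_0=1.$$
Also, $m=zp\approx0.21409$ in the middle row of Table 1, and $m=1-z\approx0.20901$ in the other rows. Define
$$\psi(x)=ze^{p-x}=\tfrac12e^{1-p-x}=ue^{1-x}.$$
The function $1-e^{-s}U$ is concave in $s$, so it suffices to treat $s=1-x$ and $s=0$. That is, we must prove
$$\text{(A)}\quad U\le\psi(x),\qquad\qquad\text{(B)}\quad U\le1-\alpha x.$$

*Proof of (A) for $\sigma\le\frac12$.* Here $U=(1-z)e^{-2a}+z(1-b)-a/2$. For fixed $x$ this is convex in $a$, so we may assume $a=0$ or $b=0$.

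If $a=0$, then $U=1-zx\le z(1+p-x)\le\psi(x)$.

If $b=0$, consider
$$H(a)=eu\,e^{-a}-(1-z)e^{-2a}-z+a/2.$$
It is convex on $[0,1]$, because $eu>1>4(1-z)$. We have $H(0.4)>0.0100$ and $|H'(0.4)|<0.0073$. Its tangent at $0.4$ is therefore positive on $[0,1]$, and so is $H$.

*Preparations for $\sigma>\frac12$.* Let $N_a(\tau)=\mu(\tau)e^{-\theta\tau a}$. Its first two derivatives in $\tau$ are
$$(\Delta-\theta a\mu)e^{-\theta\tau a}\qquad\text{and}\qquad\theta a(\theta a\mu-2\Delta)e^{-\theta\tau a}.$$
If $a\ge\sigma$, then $\theta a\mu\ge(\sigma-p)\mu_0>0.16>2\Delta$. So $N_a$ is decreasing and convex on $[0,1]$, and
$$ze^{-\theta a}\le N_a(\tau)\le(1-\tau)\mu_0+\tau ze^{-\theta a}\qquad(a\ge\sigma).\tag{13}$$
Note also that $ze^{-\theta\sigma}=\psi(\sigma)$ and $ge^{-\theta\sigma}=1/e$. Next we claim
$$V_0:=\frac{m+\sigma z}{e}+(1-\sigma)\mu_0=1-\beta(m+\sigma z)\le\psi(\sigma).\tag{14}$$
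For $\sigma\le0.9$, we have $V_0=\frac12(2-p-\sigma)\le\frac12e^{1-p-\sigma}$. For $\sigma>0.9$, we have
$$V_0=\frac1e+\frac{1-\sigma}2\le u(2-\sigma)\le ue^{1-\sigma}.$$
The middle step holds because $0.1(\frac12-u)<0.012<u-\frac1e$.

*Proof of (A) for $\sigma>\frac12$ and $a\le\sigma$.* Pointwise,
$$N_a(\tau)\,v\le\max\{N_a(\tau),ze^{-\theta a}\}-ze^{-\theta a}(1-v).$$
Taking expectations gives $U\le e^{-\theta a}(J(a)-zb)$, where
$$J(t)=me^{(\theta-1/\sigma)t}+\mathbb E\max\big\{\mu(\tau)e^{\theta(1-\tau)t},\,z\big\}-z(1-g)t .$$
The function $J$ is convex, and $J(0)=m+z\le z(1+p)$. By (13) at $a=\sigma$ and by (14),
$$e^{-\theta\sigma}J(\sigma)\le\frac me+(1-\sigma)\mu_0+\sigma zge^{-\theta\sigma}=V_0\le ze^{-\theta\sigma}.$$
Hence $J(\sigma)\le z$. Convexity now gives $J(a)\le z(1+p-pa/\sigma)=z(1+p-(1-\theta)a)$. Consequently
$$U\le ze^{-\theta a}\big(1+p-(1-\theta)a-b\big)\le ze^{-\theta a}\,e^{p-(1-\theta)a-b}=\psi(x).$$

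*Proof of (A) for $a>\sigma>\frac12$.* Since $X\le1-Y$, we have $v\ge g(1-Y)$. Thus $\mathbb E[\tau v]\ge g(\sigma-b)$. By (13), we have $\mu_0\ge ze^{-\theta a}$ and
$$U\le me^{-a/\sigma}+\mu_0\big(1-b-(1-g)a\big)-(\mu_0-ze^{-\theta a})\,g(\sigma-b)\le V(a)-ze^{-\theta a}b,$$
where
$$V(t)=me^{-t/\sigma}+\sigma zge^{-\theta t}+\mu_0\big(1-g\sigma-(1-g)t\big).$$
Observe that $V(\sigma)=V_0$. We show that $e^tV(t)$ is nonincreasing for $t\ge\sigma$. Using $\sigma(1-\theta)=p$,
$$V(t)+V'(t)=-m\Big(\frac1\sigma-1\Big)e^{-t/\sigma}+zpge^{-\theta t}+\mu_0\big(g(1-\sigma)-(1-g)t\big).$$
Since $g\le e^{-p}<0.763$, the derivative of this expression for $t\ge\sigma$ is at most
$$2m/e-\mu_0(1-g)<0.159-0.175<0.$$
It remains to check its sign at $t=\sigma$.

The function $\sigma-g=\sigma-e^{\sigma-1-p}$ is concave in $\sigma$ and positive at $\sigma=\frac12$ and $\sigma=1$. It is therefore positive in between. Also $\frac1\sigma-1\ge3-4\sigma$ and $m\ge1-z$. Hence
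$$V(\sigma)+V'(\sigma)=\frac{zp-m(1/\sigma-1)}e-\mu_0(\sigma-g)\le\frac{zp-(1-z)(3-4\sigma)}e-0.74\,(\sigma-e^{\sigma-1-p}).$$
The right side is convex in $\sigma$. It is below $-0.025$ at $\sigma=\frac12$ and below $-0.019$ at $\sigma=1$, so it is negative throughout.

By (14), we conclude that $V(a)\le\psi(a)$. Finally, $(1-\theta)a\ge p$ implies $ze^{-\theta a}\ge\psi(a)$. Thus $U\le\psi(a)(1-b)\le\psi(x)$.

*Proof of (B).* We have $\psi(1)=1-\alpha$ and $\psi(\frac18)<0.916<1-\frac\alpha8$. Since $\psi$ is convex, (A) implies (B) for $x\ge\frac18$.

Let $x\le\frac18$. Using $\rho\ge1$ and $1-e^{-\theta\tau a}\ge\tau(1-e^{-\theta a})$, we obtain
$$1-U\ge(1-z)(1-e^{-a})+\mu_0\Big(b+(1-g)a+(1-e^{-\theta a})\,\mathbb E[\tau v]\Big).$$
Here $1-g\ge\beta\gamma$, and $1-e^{-t}\ge\frac{15}{16}t$ for $0\le t\le\frac18$. If $\sigma>\frac12$, then $\mathbb E[\tau v]\ge\sigma-x\ge\frac34\sigma$, so
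$$(1-e^{-\theta a})\,\mathbb E[\tau v]\ge\tfrac{45}{64}(1-\gamma)a\ge\beta(1-\gamma)a.$$
If $\sigma\le\frac12$, this inequality is trivial because $\gamma=1$. In both cases,
$$1-U\ge0.74\,b+\big(\tfrac{15}{16}\cdot0.209+0.74\beta\big)a\ge0.66\,x\ge\alpha x.$$
■

**Proof of Corollary 8:** Let an optimal solution spend $S^*$ initially. In branch $\nu$, let $B_\nu$ consist of the $\lceil1/\varepsilon\rceil$ expansion candidates that carry the most expected demand, or all of them if there are fewer. Let $r_\nu=\bar R_\nu-S^*-C(B_\nu)$. Round $r_\nu$ down to the nearest number $r'_\nu$ in $\{0\}\cup\{\lceil(1+\varepsilon)^l\rceil:l\ge0\}$, so that $r'_\nu\ge r_\nu/(1+\varepsilon)$. Put
$$S=\min\Big\{R_0,\ \min_\nu\big(\bar R_\nu-C(B_\nu)-r'_\nu\big)\Big\}\ge S^*.$$

Under the separate budgets $S$ and $\bar R_\nu-S$, we can keep the first stage and each $B_\nu$, with at least $r'_\nu$ left over. Keep the other expansion hubs in decreasing order of carried demand per unit cost, until one does not fit. This loses at most a fraction $\varepsilon$ of their demand, plus the demand of one hub. The total loss is at most $2\varepsilon\,\mathrm{OPT}$.

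There are only $|I|^{O(1/\varepsilon)}$ possible values of $S$. Apply Theorem 7 to each and rescale $\varepsilon$. ■

**Proof of Theorem 9:** Within one scenario, a common site sees total demand at most $1/n$. Indeed, each index $t$ contributes at most $\frac1n\cdot\frac1k$ over the two layers together. Each customer also has total demand at most $1/n$.

*Satisfiable formulas.* Take a labeling that satisfies every edge. For each tuple $\mathbf u$, install a small hub on $(\mathbf u,\ell)$, where $\ell$ lists the labels of the entries of $\mathbf u$. Each such hub can serve all the demand that it sees.

Consider a scenario in which $v$ has label $y$. Every probe maps the chosen $\ell$ to $y$. Hence each customer of layer $\chi(y)$ is seen through the probe $P_{\xi(y)}$.

If $\chi(y)=1$, add a large hub on the peak site. If $\chi(y)=2$, add small hubs on $K$ set sites that cover $\mathcal X$. Their capacity suffices, because layer 1 has demand $1/n$ per period. Thus $\mathrm{OPT}=2$.

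*Unsatisfiable formulas.* Fix any feasible solution. Initial hubs on customers or private sites affect scenarios of total probability at most $\eta$; call these scenarios *exceptional*. In any scenario, let $Z_i$ be the demand in layer $i$ that is not seen by an initial hub on a common site.

Consider a scenario that is not exceptional. If the expansion places a large hub on its peak site, no money remains and $Z_1$ stays uncovered. Otherwise:

- hubs on the peak site cover at most $K/n\le\eta$;
- expansion hubs on common sites and customers cover at most $K/n\le\eta$;
- hubs on set sites see at most a fraction $1-\frac1e+\eta$ of $Z_1$, because visibility from common sites does not depend on $x$.

Put $p_1=p$ and $p_2=1-p$. By (12), the uncovered demand is at least
$$\min\{Z_1,\ Z_2+Z_1/e\}-3\eta\ \ge\ e^{-p}-3\eta-\sum_{i=1}^2(e^{-p_i}-Z_i)_+ .\tag{15}$$
We now show that $\mathbb E(e^{-p_i}-Z_i)_+\le6\eta$.

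Let $L(\mathbf u)$ be the set of $\ell$ for which $(\mathbf u,\ell)$ has an initial hub. By the initial budget, its average size is at most 1. Call $\mathbf u$ *crowded* if $|L(\mathbf u)|>k^2$; at most a fraction $k^{-2}$ of the tuples are crowded. Let $L'(\mathbf u)$ be empty for crowded tuples and equal to $L(\mathbf u)$ otherwise. For a random probe $P$ at $v$, with tuple $\mathbf u$, define
$$\lambda_y(v)=\Pr[y\in P(L'(\mathbf u))\mid v],\qquad A(v)=\mathbb E\big[|L'(\mathbf u)|\ \big|\ v\big],\qquad S(v)=\sum_{y\in\Sigma'}\lambda_y(v)^2 .$$
Then $\sum_y\lambda_y(v)\le A(v)\le k^2$ and $\mathbb EA\le1$. We need two estimates.

First, $\operatorname{Var}A\le\eta^2$. For uniform $\mathbf u$, let $H_j(u_j)=\mathbb E[|L'(\mathbf u)|\mid u_j]-\mathbb EA$. These are projections of $|L'|-\mathbb EA$ onto mutually orthogonal subspaces, so $\sum_j\mathbb EH_j^2\le k^4$. Moreover, $A(v)-\mathbb EA=\mathbb E[H_j(u_j)\mid v]$, where $j$ is the index of the probe. Jensen's inequality gives $\operatorname{Var}A\le k^4/r=\eta^2$.

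Second, $\mathbb ES\le\eta^2$. Give each tuple a uniformly random label from $L'(\mathbf u)$, or an arbitrary label if this set is empty. Give $v$ a label $y$ that maximizes $\lambda_y(v)$. A random probe maps the label of its tuple to the label of $v$ with probability at least $k^{-2}\,\mathbb E\max_y\lambda_y$. Fixing the random labels, the index $j$ and the other entries of the tuple leaves an ordinary labeling of $(U,V)$. This probability is therefore at most $\eta'$. Hence
$$\mathbb ES\le k^2\,\mathbb E\max_y\lambda_y\le k^4\eta'=\eta^2.$$

Now fix $v$, $\chi$ and a layer $i$. Put
$$\vartheta=\sum_{y:\,\chi(y)=i}\lambda_y,\qquad\vartheta_t=\sum_{y:\,\chi(y)=i,\ \xi(y)=t}\lambda_y .$$
Given $\xi$, the $k$ probes are independent. Probe $t$ makes the customer visible to a hub of an uncrowded tuple with probability at most $\vartheta_t$. For $x\ge0$ we have $0\le e^{-x}-(1-x)_+\le x^2/2$. Also $\mathbb E_\xi\sum_t\vartheta_t^2\le\vartheta^2/k+S$. Therefore
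$$Z_i\ \ge\ \mathbb E_\xi\prod_t(1-\vartheta_t)_+-k\Pr[\mathbf u\text{ crowded}\mid v]\ \ge\ e^{-\vartheta}-\frac12\Big(\frac{A^2}k+S\Big)-k\Pr[\mathbf u\text{ crowded}\mid v].$$
The two subtracted terms have expectations at most $2\eta$ and $\eta$, respectively.

Given $v$, the variable $\vartheta$ has mean at most $p_i+\eta+(A-1)_+$ and variance at most $S$ over the choice of $\chi$. By the two estimates,
$$\mathbb E(\vartheta-p_i)_+\le\eta+\mathbb E(A-1)_++\mathbb E\sqrt S\le3\eta.$$
Since $e^{-\vartheta}\ge e^{-p_i}-(\vartheta-p_i)_+$, it follows that $\mathbb E(e^{-p_i}-Z_i)_+\le6\eta$.

Average (15) over the scenarios. Its right side is at most 1, so the exceptional scenarios cost at most $\eta$. The expected uncovered demand is at least $e^{-p}-16\eta$. By (12), $\mathrm{OPT}\le2\alpha+16\eta$. ■
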